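# The Price of Batching and of Limited Planning in Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian active search, one inspects $k$ of $n$ points with arbitrarily correlated binary labels and tries to find as many positives as possible. The optimal policy sees each label before choosing the next point, and may consult the prior exponentially often. Practical policies inspect batches of $b$ points and make a limited number $\Lambda$ of calls to the prior. Batching was known to cost a factor $\Omega(b/\log k)$ in the worst case, and polynomial-time planning was known to cost more than any constant. The true size of both losses has remained open.

We determine both. When calls are answered to relative precision $1/\Lambda$ and $\Lambda\ge n^{20}$, the best approximation ratio is
$$\Theta\Big(\min\Big\{\frac nk,\; b+\frac{k}{\log\Lambda}\log\Big(2+\frac{k}{\log\Lambda}\Big)\Big\}\Big).$$
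In particular, the adaptivity gap of batch search is $\Theta(\min\{b,n/k\})$. The best worst-case ratio in polynomial time is $\Theta(\sqrt n)$, and the naive greedy policy attains it. All the lower bounds are unconditional.

## 1 Introduction

Finding the rare valuable members of a large pool is a basic task in sequential experimental design. Active search [2] models it as a Bayesian decision problem in which each label is both a reward and a piece of evidence. The following settings are typical.

- **Drug discovery:** Compounds are assayed a plate at a time, and each active compound changes our beliefs about related ones.
- **Recommendation:** A user reacts to a page of products, and the next page must be chosen with little computation.
- **Fraud detection:** Investigators examine several cases in parallel, and a confirmed case points to others.

Two restrictions separate these applications from the optimal policy: feedback arrives in batches, and planning is limited. Our main contribution is to determine the worst-case cost of the two restrictions, separately and together, up to absolute constants.

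Our starting point is an idea of Kamble, Fawaz and Silveira [8]. In a recommendation problem with binary feedback, they describe the optimal policy as a fixed order that is followed while the feedback is negative and is rebuilt after a positive. Seen this way, the complexity of a policy is measured by the number of positives it finds.

We use this view three times. It shows that a batch is partly wasted only when it contains a positive. It shows that there are few policies that stop after a few positives, so the best one can be found by sampling. It also reduces an adaptive search to a union bound over the times of its positives, which drives our lower bounds.

### 1.1 Related work

Garnett et al. [2] derived the optimal policy and showed that a longer lookahead can beat a shorter one by any factor. Jiang et al. [7] proved that no polynomial-time policy has a constant ratio, given exact posterior marginals for data sets smaller than the budget. This was extended to multifidelity and multiclass search [12, 11]. The construction in [7] uses a small secret set of points to encode the location of a large treasure, and we keep that outline. Golovin and Krause [4] prove polynomial hardness for general adaptive maximization, where an item can be informative without giving a reward. In active search the observation is the reward, so their result does not apply.

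Batch active search was introduced by Jiang et al. [6], who proved that the adaptivity gap is $\Omega(b/\log k)$. This bound says nothing for a fixed batch size and a large budget. They also proposed filling a batch by simulating a sequential policy on negative labels. For the greedy policy, they showed that this nearly maximizes the probability of at least one positive. Our Lemma 3.2 is a guarantee for their heuristic over the whole search. For independent labels, an additive price of batching is studied in [15].

A companion problem asks for a given number of positives at minimum cost. Greedy search is a 4-approximation for one positive [9], and Jiang, Garnett and Moseley [5] prove an $\Omega(n^{0.16})$ lower bound in general. Ghuge, Moondra and Singh [3] treat nonadaptive policies and structured priors. We do not study that objective.

The model of [8] has an explicit list of user types and a geometric horizon with parameter $\beta$. It has neither batches nor oracle calls. The factor $2k$ in our Theorem 4.2 is the fixed-budget analogue of its $\frac{1-\beta}{1+\beta}$ guarantee. We also borrow policy selection from samples [10], the random convolutional construction of tree codes [13], hashing followed by a random function [14], and ramp secret sharing [1].

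### 1.2 Structure of the paper

Section 2 gives the model and the main theorem. Section 3 records two structural properties of policies. Section 4 uses them to obtain upper bounds, and Section 5 gives matching lower bounds. Section 6 discusses the scope of the results. Proofs are deferred to the appendix.

## 2 Model

The pool is $[n]$, with $n\ge2$. The label vector $Y\in\{0,1\}^n$ is drawn from an arbitrary prior $P$. A *data set* $D$ assigns labels to some of the points, and $P(D)$ is the probability that $Y$ agrees with $D$. Logarithms are to base 2.

Fix a budget $k\le n$ and a batch size $b$ dividing $k$. In each of $k/b$ rounds, a policy chooses $b$ new points and then sees their labels. The policy is *sequential* if $b=1$. We number the inspections $1,\dots,k$ and call these numbers *times*. A *hit* is the inspection of a positive point, and the *payoff* is the expected number of hits. Let $\mathrm{OPT}_b$ be the largest payoff with batch size $b$ when $P$ is fully known. It is attained by a deterministic policy.

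### 2.1 Search with limited planning

A *table of precision $\Lambda$* is any function $\hat P$ satisfying $|\hat P(D)-P(D)|\le P(D)/\Lambda$ for all $D$. A policy has *effort $\Lambda$* if its only access to the prior is through at most $\Lambda$ calls to such a table. The calls may be adaptive and may concern hypothetical data sets of any size. The policy may randomize and may otherwise compute without limit. Two calls give a posterior marginal to comparable relative precision.

Let $\mathcal R(n,k,b,\Lambda)$ be the infimum of all $R$ such that some policy with batch size $b$ and effort $\Lambda$ has payoff at least $\mathrm{OPT}_1/R$ for every prior and every table. Define
$$\varphi=\frac{k}{\log\Lambda}\log\Big(2+\frac{k}{\log\Lambda}\Big).$$

**Theorem 2.1.** *For all $n,k,b$ as above and all integers $\Lambda\ge n^{20}$,*
$$\mathcal R(n,k,b,\Lambda)=\Theta\big(\min\{n/k,\ b+\varphi\}\big),$$
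*with absolute constants. Moreover, $\sup_P \mathrm{OPT}_1/\mathrm{OPT}_b=\Theta(\min\{b,n/k\})$.*

**Corollary 2.1.** *For integers $20\le r\le\sqrt n$, we have $\max_k\mathcal R(n,k,1,n^r)=\Theta(\sqrt{n/r})$.*

Two examples show where the losses come from.

**Example: Independent labels.** It is optimal to inspect the $k$ points with the largest marginals. Neither feedback nor lookahead helps.

**Example: A signpost.** Take $k/2$ sign points, of which a uniformly random one is positive. Each sign shares its label with a private block of $k/2$ further points. A sequential policy reads the signs and collects the right block. A single batch of size $k$ has payoff 2, since every marginal is $2/k$. However, the gap vanishes with two rounds, and the good policy is easy to find. A hard prior must survive many rounds, conceal its signs, and fit in a small pool.

## 3 Characteristics of search policies

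### 3.1 Property 1: Between hits, a policy is a list

Let $\psi$ be a deterministic sequential policy, defined on all sequences of answers. Its *spine* from a given history is the list of points it would inspect if all further answers were negative. For $S\subseteq[k]$, give $\psi$ a positive answer exactly at the times in $S$, and let $x(S)$ be the set of points it inspects at those times. A *$p$-policy* is a deterministic sequential policy that stops at its $p$-th hit or after $k$ inspections, whichever comes first.

**Lemma 3.1.** *A run of $\psi$ is determined by its set of hit times. If its first $|S|$ hits occur at the times in $S$, then all points of $x(S)$ are positive. For $1\le p\le k$, the number of $p$-policies is at most $n^{\nu}$, where $\nu=(ek/p)^p$.*

The second assertion lets us bound the probability of a run without conditioning on its negative answers.

### 3.2 Property 2: Only a hit can waste a batch

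The *batch version* of $\psi$ maintains a simulated history of $\psi$. In each round it inspects the next $b$ points of the spine. It then advances the simulation through the first positive among them, or through all $b$ if none is positive. A point whose label is already known is not inspected again. Unused slots, including those left after $\psi$ stops, are filled with the lowest-numbered new points.

**Lemma 3.2.** *Suppose that $\psi$ makes $u$ hits on a label vector $y$. Then its batch version makes at least $u/b$ hits on $y$. If $\psi$ is first truncated at its $p$-th hit, the batch version makes at least $\min\{p,u/b\}$ hits.*

In particular, $\mathrm{OPT}_1\le b\cdot\mathrm{OPT}_b$ for every prior.

## 4 Approximately optimal policies

Inspecting $k$ uniformly random points has payoff $\frac kn E\sum_xY_x\ge\frac kn\mathrm{OPT}_1$. This needs no calls and works for every batch size. The other term in Theorem 2.1 comes from the next policy.

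### 4.1 Policy 1: Farsighted Search

This policy looks a fixed number of hits ahead, however many inspections that takes.

> **Algorithm 1 (Farsighted search).**
> - Let $p\in[k]$ be the largest integer with $\nu=(ek/p)^p\le\sqrt\Lambda$.
> - Use the table to draw $\lceil n^8\nu\rceil$ approximate samples from $P$ conditioned on $Y\neq0$.
> - Among the batch versions of all $p$-policies, run one with the most hits on the samples.

**Theorem 4.1.** *For $n\ge8$ and $\Lambda\ge n^{20}$, farsighted search has effort $\Lambda$ and ratio at most $2\max\{b,k/p\}=O(b+\varphi)$.*

Thus the losses from batching and from limited planning add, rather than multiply.

### 4.2 Policy 2: Naive Greedy

> **Policy (Naive greedy, $b=1$).** Given the observations $D$, inspect a new point $x$ that maximizes $\hat P(D\cup\{Y_x=1\})$.

**Theorem 4.2.** *Let $\alpha=(\Lambda+1)/(\Lambda-1)$, or $\alpha=1$ for an exact table. Naive greedy makes at most $n^2$ calls and has ratio at most $(1+\alpha)\min\{k,n/k\}\le(1+\alpha)\sqrt n$.*

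By Corollary 2.1, no polynomial-time policy improves on this worst-case order.

## 5 Lower bounds

### 5.1 The price of batching

**Theorem 5.1.** *For all $n,k,b$, some prior has $\mathrm{OPT}_1/\mathrm{OPT}_b=\Omega(\min\{b,n/k\})$.*

The prior is a chain of signposts, each of which narrows down the location of the next. Giving every history its own points would need an exponential pool. Reusing points risks letting a batch policy enter the chain in many places at once. A convolutional code prevents this: sparse discoveries far along the chain are independent of each other and of the part already explored.

### 5.2 The price of limited planning

**Theorem 5.2.** *Let $\Lambda\ge n^{20}$. Every sequential policy of effort $\Lambda$ has ratio $\Omega(\min\{n/k,\varphi\})$ on some prior and table.*

Here the key to the treasure is a random function of a few secret coordinates of a codeword. Distinct codewords rarely agree on those coordinates. As a result, even calls on complete label vectors fail to reveal which coordinates matter.

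### 5.3 A lower bound for exact calls

The oracle of [7] is exact, but it accepts only data sets within the budget. In that model we lose at most a logarithmic factor.

**Theorem 5.3.** *Let $\Lambda\ge n$. Every sequential policy that learns $P(D)$ exactly for at most $\Lambda$ data sets, each of at most $k$ points, has ratio $\Omega(\min\{n/k,\,k/\log\Lambda\})$ on some prior.*

The best polynomial-time ratio in the model of [7] therefore lies between $\Omega(\sqrt{n/\log n})$ and $2\sqrt n$.

## 6 Discussion and Conclusions

We have determined how the approximability of active search depends on the pool, the budget, the batch size and the planning effort. The constants in the lower bounds are large, and we have not optimized them. The hard priors are adversarial, so the results are consistent with the empirical benefits of nonmyopic search [6, 7].

**Calls, time and precision.** Theorem 2.1 counts calls to the prior. Its lower bound therefore also limits running time. Algorithm 1, however, enumerates policies and may take far longer than $\Lambda$ steps, so our polynomial-time upper bound is Theorem 4.2. Theorem 5.1 holds for any access to the prior. Theorems 5.2 and 5.3 leave open the power of an oracle that is both exact and unrestricted in the size of its data sets.

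## 7 Appendix

### 7.1 Proof of Lemma 3.1

The hit times determine all the answers, and hence all the inspected points. This gives the first two assertions.

A decision node of a $p$-policy is specified by fewer than $p$ earlier hit times together with the current time. These form a nonempty subset of $[k]$ of size at most $p$. There are at most $(ek/p)^p$ such subsets, and at most $n$ choices at each node. ∎

### 7.2 Proof of Lemma 3.2

Let $h$ be the number of hits in the final simulated history. They are distinct positives that were really inspected. Exactly $h$ rounds end with a simulated hit, and each of these advances the simulation by at least one step. Every other round advances it by $b$ steps. At most $h(b-1)$ of the $k$ steps of $\psi$ therefore remain unsimulated, so $u\le h+h(b-1)=hb$.

Truncation does not change the simulation up to its $p$-th hit, which gives the second claim. ∎

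### 7.3 Proof of Theorem 4.1

Conditioning on $Y\ne0$ scales all payoffs equally, so we work under the conditional law $P^+$.

To draw a sample, choose the first positive index $i$ with probability proportional to $\hat P(Y_1=\dots=Y_{i-1}=0,\,Y_i=1)$. Choose each later label with probability proportional to the table entry of the extended data set. This takes at most $3n$ calls. In each of the at most $n$ choices, every outcome has at least $1-2/\Lambda$ times its correct probability. The sample law is therefore within total variation distance $2n/\Lambda$ of $P^+$. The total number of calls is at most $6n^9\nu\le n^{10}\sqrt\Lambda\le\Lambda$.

Numbers of hits lie in $[0,n]$. By Hoeffding's inequality and Lemma 3.1, all empirical payoffs are within $1/(8n)$ of their means, except with probability at most $2n^\nu e^{-n^4\nu/32}\le2e^{-15n}$. Let $V$ be the best payoff in the class under $P^+$. The algorithm has payoff at least
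$$V-\frac1{4n}-\frac{4n^2}{\Lambda}-2ne^{-15n}\ge V-\frac1{2n}\ge \frac V2 .$$
The last step uses $V\ge1/n$, which holds because some point has marginal at least $1/n$ under $P^+$.

Let $u\le k$ be the number of hits of an optimal sequential policy. Lemma 3.2 gives
$$V\ge E\min\{p,u/b\}\ge\min\{p/k,1/b\}\,E u .$$

It remains to bound $k/p$ when $p<k$. Put $y=k/(p+1)\ge1$ and $z=k/\log\Lambda$. Maximality of $p$ gives $y<2z\log(ey)$, and hence $y=O(1+z\log(2+z))$. Thus $k/p\le2y=O(1+\varphi)$. ∎

### 7.4 Proof of Theorem 4.2

The greedy point has at least $1/\alpha$ times the largest posterior marginal among new points. Let $U$ be the greedy payoff. Let $u_i$ be the probability that the first $i$ points of its initial spine are negative. Let $v$ be the probability that the initial spine of an optimal policy is entirely negative, so that $\mathrm{OPT}_1\le k(1-v)$.

Fix $i<k$. With probability at least $u_i-v\ge u_k-v$, the first $i$ greedy points are negative and one of the $k$ points of the optimal spine is positive. Hence $u_i-u_{i+1}\ge(u_k-v)/(\alpha k)$. Summing over $i$ gives
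$$1-v\le(1+\alpha)(1-u_k)\le(1+\alpha)U,$$
so $\mathrm{OPT}_1\le(1+\alpha)kU$.

Next let $\mu=E\sum_xY_x$. At every step, the expected number of uninspected positives is at least $\mu-U$. Therefore $U\ge k(\mu-U)/(\alpha n)$, and $\mathrm{OPT}_1\le\mu\le(1+\alpha)(n/k)U$. ∎

### 7.5 Conventions for the lower bounds

A *group of width $v$* is a set of $v$ points of which exactly one is positive. The index of that point is the group's *position*. Groups are disjoint, and points outside all groups are always negative.

Each proof chooses $w=m^2$ with $m=2^\ell$ and establishes a ratio of $\Omega(w)$. We assume that $w$ exceeds a suitable absolute constant, since otherwise a ratio of 1 already proves the claim.

We use one elementary estimate. If $k\ge w$ and $J$ is a nonnegative integer random variable, then
$$\Pr(J\ge j)\le\binom kj w^{-j}\ \text{ for all } j\ge1\quad\Longrightarrow\quad EJ\le 7k/w. \tag{1}$$
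Indeed, the bound is at most $(ek/(wj))^j$, which is at most $2^{-j}$ once $j\ge6k/w$.

### 7.6 Proof of Theorem 5.1

Let $w$ be the largest power of 4 not exceeding $\min\{b,n/k\}$. Put $\rho=\lceil k/w\rceil\le2k/w$, $t=\rho\ell$ and $d=100t$. There are at most $\rho$ rounds. Also $dm\le200k\ell/m\le k/2$.

**The prior.** Draw $o$ uniformly from $\mathbb F_m^d$. All groups have width $w$, with positions in $\mathbb F_m^2$. For $i\in[d]$, *chain group* $i$ has position
$$\Big(o_i,\ \sum_{j=1}^{i-1}g_j\,o_{i-j}\Big),$$
for fixed coefficients $g_j$. There are also $\lfloor k/2\rfloor$ *treasure groups*, each with a position given by two fixed linear forms in $o$. This uses at most $kw\le n$ points.

Given $o_1,\dots,o_{i-1}$, chain group $i$ has only $m$ possible positions. A sequential policy therefore learns $o$ in $dm\le k/2$ inspections and then collects the treasure. Hence $\mathrm{OPT}_1\ge\lfloor k/2\rfloor$.

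**Choice of the forms.** Call a set $I$ of chain indices greater than $f$ *$f$-sparse* if $|I\cap(f,f+x]|\le x/10$ for all $x\ge1$. We claim that the coefficients can be chosen with the following property.

> $(*)$ Let $0\le f\le d/2$. Take at most $t$ groups whose chain members form an $f$-sparse set. Then their forms, together with $o_1,\dots,o_f$, are linearly independent.

Choose all coefficients independently and uniformly. A violation is a nontrivial combination of the groups' forms in which $o_{f+1},\dots,o_d$ all have coefficient zero.

First consider combinations that involve a treasure form. Their last $d/2$ coefficients are uniform, and so vanish with probability $m^{-50t}$. There are at most $\binom ktw^t\le m^{4t}$ combinations on at most $t$ groups. These violations have total probability at most $m^{-46t}$.

Now consider a combination of chain forms only. Let $\alpha_i$ and $\beta_i$ be the multipliers of the two forms of group $i$. In a violation some $\beta_i$ is nonzero. Let $i^*=f+x$ be the largest such index. Sparsity forces $x\ge10$. For $1\le j<x$, the coefficient of $o_{i^*-j}$ equals $\beta_{i^*}g_j$ plus a term that depends only on the multipliers and on $g_1,\dots,g_{j-1}$. These $x-1$ coefficients therefore all vanish with probability $m^{1-x}$.

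This event depends only on the multipliers in $(f,i^*]$ and their offsets from $f$. It does not depend on $f$ itself. For each $x$ there are at most $2^xm^{x/5}$ such patterns. The total probability is at most $\sum_{x\ge10}m(2m^{-4/5})^x<1/2$. So we may fix coefficients that satisfy $(*)$.

**A referee.** Fix a deterministic batch policy, defined on all sequences of answers. We compute its answers through a referee who keeps a frontier $f$, initially 0, and a set $I$ of groups, initially empty. Intervals below refer to chain groups. The referee maintains the invariant
$$|I\cap(f,f+x]|\le x/20\quad\text{for all }x\ge1. \tag{2}$$
To *repair* the invariant, the referee repeatedly increases $f$ by the least violating $x$.

A point is *far* if its group is outside $I$ and is either a treasure group or a chain group of index at least $f+20$. Each round is processed as follows.

1. Go through the batch in order, testing the label of each point that is far when its turn comes. If it is positive, call that time *lucky*, add the group to $I$, and repair.
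2. Increase $f$ by 20, repair, and read $o_1,\dots,o_f$.

Every untested point of the batch now lies in a group of $I$ or in a chain group of index at most $f$. The referee thus knows all the labels of the batch and passes them to the policy. The referee stops at the $t$-th lucky time, if there is one. Let $J\le t$ be the number of lucky times.

A repair step of length $x$ passes more than $x/20$ members of $I$, and no member is passed twice. Thus, throughout,
$$f\le20\rho+20|I|\le d/2. \tag{3}$$

Suppose that a far point is about to be tested. By (2), the chain members of $I$ beyond $f$, together with the tested group if it is a chain group, form an $f$-sparse set. This is because the tested group counts only when $x\ge20$, and then $x/20+1\le x/10$. The chain members of $I$ at or before $f$ have positions determined by $o_1,\dots,o_f$. By $(*)$, the two forms of the tested group are therefore linearly independent modulo $o_1,\dots,o_f$ and the forms of $I$.

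**Counting lucky times.** Fix $S\subseteq[k]$ with $|S|=j\le t$. Consider a modified referee who declares every test at a time outside $S$ negative without looking. At a time in $S$, this referee performs the test, and aborts unless the point is far and positive. If the first $j$ lucky times of the true run are $S$, then the two runs agree through time $\max S$, and the modified referee passes all $j$ tests.

Everything the modified referee has learned before aborting is a system of linear equations in $o$. Conditional on this history, $o$ is uniform on the solution set. Facts (2) and (3), and the independence just shown, also hold for this referee. Each test at a time in $S$ is therefore passed with conditional probability at most $1/w$. Summing over $S$ gives $\Pr(J\ge j)\le\binom kjw^{-j}$.

By (1), $EJ\le7\rho$. Also $\Pr(J=t)\le(e/\ell)^{\rho\ell}\le1/w$. If $J<t$, every hit lies in a group of $I$ or in one of the first $f$ chain groups, so by (3) there are at most $20\rho+21J$ hits. Hence
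$$\mathrm{OPT}_b\le20\rho+147\rho+k/w\le336\,k/w,$$
and the ratio is $\Omega(w)$. ∎

### 7.7 Proof of Theorem 5.2

Put $z=k/\log\Lambda$, so that $\varphi=z\log(2+z)\le k$. Let $w$ be the largest power of 4 not exceeding $\min\{n/k,\varphi\}/1000$. Set
$$\rho=\lfloor k/(122w)\rfloor\ge8,\qquad t=\rho\ell,\qquad\text{so that}\quad 122\rho w\le k\le244\rho w. \tag{4}$$

We have $w/\log w\le z/488$. If $w^2\ge2+z$, this follows from $w\le\varphi/1000$. Otherwise it follows from $z>w^2-2\ge488w$. Consequently $\rho\ell\ge k\log w/(488w)\ge\log\Lambda$, which gives
$$n\le\Lambda\le m^\rho. \tag{5}$$

We need a standard fact about random linear codes.

**Lemma 7.1.** *Let $Q\ge4$ be a prime power and let $1\le s\le M\le sQ$. There is a linear map $\mathbb F_Q^{4s}\to\mathbb F_Q^M$ with two properties. On a uniform input, any $s$ coordinates are independent and uniform. The images of distinct inputs agree in at most $\max\{10s,\,3M/\sqrt Q\}$ coordinates.*

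*Proof.* Take a uniformly random map. Some $s$ coordinate forms are dependent with probability at most $\binom MsQ^sQ^{-4s}\le(e/Q^2)^s$. Let $h$ be the ceiling of the stated maximum. Some nonzero input has at least $h$ zero coordinates with probability at most $Q^{4s}(eM/(hQ))^h\le Q^{4s-h/2}\le Q^{-s}$. The two bounds sum to less than 1. ∎

Let $c$ be such a map for $(Q,s,M)=(w,t,\rho w)$. Distinct inputs give images that agree in at most a fraction $3/m$ of the coordinates. Let $c'$ be such a map for $(Q,s,M)=(m^3,\rho,8t)$. Its domain $\mathcal K$ has size $m^{12\rho}$. We identify $\mathbb F_{m^3}$ additively with $\mathbb F_m^3$.

**The priors.** The labels are determined by $X,Z\in\mathbb F_w^{4t}$ and a key $K\in\mathcal K$. Write $Z$ also as $(Z_1,\dots,Z_{8t})\in\mathbb F_m^{8t}$. There are three blocks.

- The *lock* has $\rho w$ groups of width $w$, with positions $c(X)$.
- The *relay* has $8t$ groups of width $m^3$. Group $i$ has position $c'(K)_i+(Z_i,0,0)$.
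- The *treasure* has $\rho w$ groups of width $w$, with positions $c(Z)$.

Since $8\ell\le m$, these use at most $3\rho w^2\le kw\le n$ points. A policy that knows $K$ learns $Z$ in $8tm\le\rho w$ inspections of the relay. It then makes $\rho w$ hits in $\rho w$ more inspections.

Under the prior $P_0$, the variables $X,Z,K$ are independent and uniform. For a function $G:\mathbb F_w^{4t}\to\mathcal K$, the prior $P_G$ differs only in that an independent fair coin decides whether $K$ is replaced by $G(X)$.

Let $A$ be a list of $a=120\rho$ independent uniform indices of lock groups. Let $H:\mathbb F_w^a\to\mathcal K$ be a uniformly random function, and set
$$G(x)=H(c(x)_A). \tag{6}$$
For every such $G$, a policy that knows the prior can compute $G(X)$ after $aw$ inspections. By (4), $\mathrm{OPT}_1\ge\rho w/2$ under $P_G$.

**Lemma 7.2.** *Under $P_0$, every sequential policy has payoff at most $9k/w$, and makes $t$ or more hits with probability at most $2/w$. The same holds if the lock is replaced by any number of groups of width $w$ whose positions are uniform, mutually independent, and independent of $(K,Z)$.*

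*Proof.* Take $j\le t$ points, of which $j'\le\rho$ lie in the relay. They are all positive with probability at most $w^{-j}m^{-j'}$. If two share a group, the probability is zero. Otherwise the positions of their groups are independent and uniform: apply Lemma 7.1 to the lock, to the treasure, and to the relay conditional on $Z$.

Fix the policy's randomness. Stop it at its $t$-th hit or its $\rho$-th relay hit, whichever comes first, and let $J$ be the number of hits in the stopped run. Lemma 3.1 gives $\Pr(J\ge j)\le\binom kjw^{-j}$. Hence $EJ\le7k/w$ and $\Pr(J=t)\le(244e/\ell)^{\rho\ell}\le1/w$. By the same lemma, the probability of stopping at a $\rho$-th relay hit is at most
$$\sum_{S\subseteq[k]}w^{-|S|}m^{-\rho}\le(e^{244}/m)^\rho\le m^{-\rho/2}\le1/w .$$
So the policy is stopped with probability at most $2/w$, and its payoff is at most $7k/w+2k/w$. ∎

**The table.** For a data set $D$, let $\mathcal X_D$ be the set of values of $X$ consistent with its lock labels. Let $L_D(\kappa)$ be the probability of its remaining labels given $K=\kappa$. Let $\bar L_D$ be the average of $L_D$ over $\mathcal K$, and put $\lambda_D=(L_D+\bar L_D)/2$. None of these depends on $G$, and
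$$P_G(D)=w^{-4t}\sum_{x\in\mathcal X_D}\lambda_D(G(x)).$$

If $\mathcal X_D$ is empty or $\bar L_D=0$, set $\hat P(D)=0$. Otherwise draw a list $\Xi_D$ of $B=4n\Lambda^2|\mathcal K|^2$ independent uniform elements of $\mathcal X_D$, independently of $G$, and set
$$\hat P(D)=\frac{|\mathcal X_D|}{w^{4t}}\cdot\frac1B\sum_{x\in\Xi_D}\lambda_D(G(x)).$$

Each summand lies in $[\bar L_D/2,\,|\mathcal K|\bar L_D]$. By Hoeffding's inequality, the relative error exceeds $1/\Lambda$ with probability at most $2e^{-2n}$. There are $3^n$ data sets. So for every $G$, the whole table has precision $\Lambda$ with probability at least $1/2$.

We may assume that the policy is defined, and respects its limits, on all tables and answers. Generating the labels and answering its calls then evaluates $G$ at no more than $N=\Lambda B+1$ points. By (5), $N\le m^{29\rho}$. We compare three experiments.

**Experiment 1.** Draw $G$ by (6), draw the table, and run the policy on labels from $P_G$.

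**Experiment 2.** Do the same with a uniformly random function $G$.

Fix all randomness except $G$, and fix a possible sequence of evaluation points and their values. The list $A$ fails to distinguish the codewords of some two distinct points in this sequence with probability at most
$$N^2(3/m)^a\le m^{58\rho}m^{-60\rho}\le1/w .$$
When it distinguishes all of them, the values under (6) are independent and uniform. Each sequence is therefore at least $1-1/w$ times as likely in Experiment 1 as in Experiment 2. So the two runs are within total variation distance $1/w$.

**Experiment 3.** Build the table from a uniformly random $G$, but draw the labels independently from $P_0$.

The table is now just internal randomness of the policy, so Lemma 7.2 applies. To couple this with Experiment 2, toss a fair coin. On heads, redefine $G(X)$ to be $K$. On tails, leave $G$ unchanged. The result has the law of Experiment 2. The two runs agree unless, in Experiment 3, $X$ belongs to $\Xi_D$ for some call $D$.

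To bound this event, fix all randomness except $X$. By Lemma 3.1 there are at most $(ek/t)^t\le w^t$ runs with fewer than $t$ hits. Each uses at most $N$ list elements. The probability that $X$ is one of these elements is at most $Nw^t/w^{4t}\le1/w$. By Lemma 7.2, the other runs have overall probability at most $2/w$. Experiments 2 and 3 are therefore within distance $3/w$.

It follows that the expected payoff in Experiment 1 is at most $9k/w+4k/w=13k/w$. Conditioning on the table having precision $\Lambda$ at most doubles this. So for some $G$ of the form (6) and some valid table, the payoff is at most $26k/w=O(\rho)$, while $\mathrm{OPT}_1\ge\rho w/2$. ∎

### 7.8 Proof of Theorem 5.3

Let $w$ be the largest power of 4 not exceeding $\min\{n/k,\,k/\log\Lambda\}/1000$. Define $\rho$ and $t$ by (4), so that $\rho\ge\log\Lambda$. Keep the relay and the treasure, and identify $\mathcal K$ with $\mathbb F_w^{6\rho}$. The lock now has $16k$ groups with independent uniform positions $X_i\in\mathbb F_w$. At most $17kw\le n$ points are used. Under $P_0$, the key is again uniform and independent of $(X,Z)$.

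Put $a=24\rho$. Fix a $6\rho\times a$ matrix $\Phi$ over $\mathbb F_w$ in which every set of $a/2$ columns has rank $6\rho$. Such a matrix exists, since a random one fails with probability at most $2^{a}w^{6\rho}w^{-12\rho}<1$. Let $A$ be a uniformly random list of $a$ distinct lock groups, and let $P_A$ be the prior with $K=\Phi X_A$. As before, $\mathrm{OPT}_1\ge\rho w$ under $P_A$.

Say that $D$ *exposes* $A$ if it has points in at least $a/2$ groups of $A$. If it does not, then $K$ is uniform and independent of the lock positions that $D$ touches, and so $P_A(D)=P_0(D)$. A fixed data set of at most $k$ points exposes $A$ with probability at most $2^a16^{-a/2}=2^{-a}$.

Fix the policy's randomness and a run under $P_0$. The run involves at most $\Lambda+1$ data sets, namely its calls and its final observations. If none of them exposes $A$, the run has the same probability under $P_A$. After averaging over $A$, the two laws of the run are within total variation distance $(\Lambda+1)2^{-24\rho}\le1/\Lambda\le1/w$. By Lemma 7.2, some $A$ gives payoff at most $10k/w=O(\rho)$. ∎

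### 7.9 Proofs of Theorem 2.1 and Corollary 2.1

Random inspection and Theorem 4.1 give the upper bound on $\mathcal R$. For $n<8$, random inspection alone suffices. A batch policy is a special sequential policy, so Theorems 5.1 and 5.2 both apply. The larger of their bounds is $\Omega(\min\{n/k,\,b+\varphi\})$. The statement about $\mathrm{OPT}_1/\mathrm{OPT}_b$ follows from random inspection, Lemma 3.2 and Theorem 5.1.

For the corollary, $\Lambda=n^r$ gives $\varphi\le2k/r$. Hence $\min\{n/k,\,1+\varphi\}=O(\sqrt{n/r})$ for every $k$. For $k=\lceil\sqrt{nr}\rceil$ and $r\le\sqrt n$, we have $\log(2+k/\log\Lambda)=\Omega(\log n)$. Both $n/k$ and $\varphi$ are then $\Omega(\sqrt{n/r})$. ∎
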